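# A Narrow-Window Phase Transition and Exponentially Long Flights in Safe-Tube Quadrotor Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reach-avoid framework of Serry, Chang, and Liu plans a quadrotor trajectory in two steps. A random tree of safe boxes produces a tube, and a Bézier curve is fitted to the tube with durations proportional to the distances between waypoints. We determine the cost of both steps on explicit examples, assuming independent uniform samples and a box parameter $\alpha\in(1/2,1)$.

First, consider a thick wall in $\mathbb R^n$, formed by $2(n-1)$ boxes, with a window of half-width $\delta$ centered at distance $q$ from the nearest edge. As $\delta\to0$, the expected number of iterations is $\Theta(\log(1/\delta))$ if $q$ exceeds an explicit threshold, and $\Theta(\log^2(1/\delta))$ at the threshold. Below the threshold it is $\Theta(\delta^{-\kappa})$ for an explicit exponent $\kappa$, provided $\kappa<n-1$. For $\kappa\ge n-1$ we prove the lower bound $\Omega(\delta^{-(n-1)})$.

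Second, we give an environment with five obstacles and clearance $\delta$ that can be crossed in bounded time. If both sampling phases are used and the budget $N_v$ satisfies $\log(1/\delta)\ll N_v\ll1/\delta$, then with high probability the planner succeeds but forces a flight time $e^{\Omega(N_v)}$. For a start at rest and Bézier degree at least nine, this is sharp up to the constant in the exponent, and a change of the durations reduces it to $O(N_v)$.

## I. INTRODUCTION

Formally safe quadrotor navigation is commonly organized in two layers. A controller keeps the vehicle within a known distance of a reference, and a planner routes the reference through obstacles inflated by that distance. Serry, Chang, and Liu [1] give a complete framework of this kind. Their planner grows a rapidly exploring random tree (RRT) [2] in which every vertex is the center of a safe box. The boxes on the successful branch form a tube, through which a curve is computed by linear programming. The efficiency of these steps is supported by simulations, without bounds on the number of iterations or on the flight time. Both quantities matter most when inflation leaves only a narrow opening.

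Narrow openings are the classical difficulty of sampling-based planning [3]. For a path of bounded length and clearance $\delta$ in $\mathbb R^n$, the completeness proof of Kleinbort et al. [4] gives $O(\delta^{-n-1})$ expected RRT iterations. Anand and Devroye [5] analyze the growth of the tree without obstacles, through the progress of its most advanced vertex. The planner closest to [1] is the rapidly exploring bubble graph of Lee et al. [6], which extends the nearest safe ball toward each sample. On path quality, Nechushtan, Raveh, and Halperin [7] show that tree planners can return poor paths with substantial probability. We know of no earlier determination of the narrow-passage running time of a planner built on safe boxes or balls.

Our starting point is that the boxes of [1] are symmetric about their centers and treat each obstacle separately. Near a wall, the distance from the most advanced vertex to the edge of an obstacle is then multiplied by $1-\alpha$ or $1+\alpha$, according to the side on which the sample falls. Since $(1-\alpha)(1+\alpha)<1$, a fair sequence of such steps contracts. The same effect makes the walk on spheres reach a boundary quickly [8]. Here it can lead the tree to a window, and it can also lead the tree deep into a dead-end corner.

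The results, all for $\alpha\in(1/2,1)$ and independent uniform samples, are the following.

1. For a window in a wall made of $2(n-1)$ boxes, we find the exact order of the expected running time whenever that order is below $\delta^{-(n-1)}$, and a lower bound of order $\delta^{-(n-1)}$ otherwise (Theorem 5). The order changes from logarithmic to polynomial at an explicit window position.
2. We construct an environment in which, for budgets between the orders $\log(1/\delta)$ and $1/\delta$, the flight time is exponential in the budget with high probability (Theorem 6). The bound holds for every polynomial degree.
3. For a start at rest and degree at least nine, we prove a matching exponential upper bound, and a linear bound for modified durations (Proposition 1).

These results concern efficiency and do not affect the safety theorem of [1].

Section II contains two probabilistic lemmas. Sections III and IV describe the planner and the window problem, and Section V derives the motion of the most advanced vertex. Running time and flight time are treated in Sections VI and VII. Section VIII evaluates the formulas, and Section IX concludes. The two lemmas are proved in the Appendix.

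## II. Preliminaries

The distance $\operatorname{dist}$ is taken in the maximum norm $\|\cdot\|_\infty$, and $\|\cdot\|$ is the Euclidean norm. The point of an interval $I$ nearest to $U$ is $\operatorname{clamp}(U;I)$. Throughout, $\alpha\in(1/2,1)$ is fixed and

$$\beta:=1-\alpha,\qquad A:=\log(1/\beta),\qquad B:=\log(1+\alpha).$$

The letters $c,C$ denote positive constants that may change between occurrences. They may depend on fixed parameters, but never on $\delta$ or on the lengths of the sampling phases. We always take $\delta$ sufficiently small.

### A. A reflected random walk

Given $q\in(0,1/2]$, let $Z$ equal $A$ with probability $q$ and $-B$ otherwise. Then $\mathbb EZ$ has the sign of $q-q_*$, where

$$q_*:=\frac{B}{A+B}<\frac12 .$$

For $q<q_*$, let $\kappa$ be the unique positive solution of

$$\mathbb E e^{\kappa Z}=q(1-\alpha)^{-\kappa}+(1-q)(1+\alpha)^{-\kappa}=1. \tag{1}$$

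Define

$$g(\delta):=\begin{cases}\log(1/\delta),&q>q_*,\\ \log^2(1/\delta),&q=q_*,\\ \delta^{-\kappa},&q<q_*.\end{cases} \tag{2}$$

The next estimate is classical in queueing theory (see, e.g., [9]).

**Lemma 1 (proved in the Appendix).** Let $S_0=0$ and $S_{k+1}=\max(0,S_k+Z_{k+1})$, where the $Z_k$ are independent copies of $Z$. The first time at which $S_k\ge\log(1/\delta)$ has mean at most $Cg(\delta)$.

### B. A clamped multiplicative chain

Let $w\in[q,1-q]$ and $b:=1-w+\delta$. Consider the Markov chain on $(0,b)$ with transition

$$u'=\operatorname{clamp}(U;[u-s,u+s]),\qquad s=\min(\alpha u,\,b-u), \tag{3}$$

where $U$ is uniform on $[b-1,b]$.

**Lemma 2 (proved in the Appendix).**

(a) From any $u_0\in(\delta,b)$, the chain enters $(0,\delta]$ within $C\big(g(\delta)+\log\frac1{b-u_0}\big)$ steps with probability at least $q/2$. The constant does not depend on $w$.

(b) Let $w=q\le q_*$. If $q=q_*$, put $H(u)=\log^2u$. If $q<q_*$, fix $0<\nu\le\kappa$ and $\max(0,\nu-1)<\nu'<\nu$, and put $H(u)=u^{-\nu}+u^{-\nu'}$. Then $\mathbb E[H(u')\mid u]\le H(u)+C$ for $\delta\le u<b$.

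## III. Planner Model

We recall Section VII of [1]. The domain $\mathcal X_{\rm o}$, the target $\mathcal X_{\rm t}$, and the obstacles are closed axis-aligned boxes. They denote the sets obtained *after* the tracking margin has been applied. Our examples arise in this way whenever the margin is less than half the shortest side of an obstacle.

**Safe boxes.** The *gap* between a free point $y$ and an obstacle $O$ in coordinate $j$ is the distance from $y_j$ to the $j$th defining interval of $O$. The obstacle is *assigned* to the coordinate with the largest gap. Ties, which [1] leaves unspecified, go to the smallest index. The box $\mathfrak R(y)$ is centered at $y$. Its radius in coordinate $j$ is the minimum of

- the distances from $y$ to the two faces of $\mathcal X_{\rm o}$ normal to that coordinate, and
- the numbers $\alpha\operatorname{dist}(y,O)$, over the obstacles $O$ assigned to $j$.

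**The tree.** The root is the start $\mathtt p_0$. Iteration $i$ draws an independent uniform sample, from the free space if $i\le N_1$ and from $\mathcal X_{\rm t}$ otherwise. The *parent* is the vertex whose box is nearest to the sample, the oldest one in case of a tie. The *child*, which is added to the tree, is the coordinatewise projection of the sample onto that box. Let $N$ be the first iteration whose child lies in $\mathcal X_{\rm t}$.

Algorithm 1 of [1] is this process with $N_1=\lfloor C_{\rm sample}N_v\rfloor$, abandoned after $N_v$ iterations.

**Lemma 3.** Let $X$ be a sample, with parent $y$ and child $y'$.

(a) Every coordinate of $y'$ lies between the corresponding coordinates of $y$ and $X$.

(b) The point $y'$ is a nearest point to $X$ in the union of the existing boxes. In particular, $y'=X$ if $X$ lies in one of them.

(c) For every obstacle $O$, $\operatorname{dist}(y',O)\ge\beta\operatorname{dist}(y,O)$.

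*Proof.* Parts (a) and (b) are properties of the projection. For (c), the coordinate to which $O$ is assigned changes by at most $\alpha\operatorname{dist}(y,O)$. ∎

**The trajectory.** Let $\mathtt p_0,\dots,\mathtt p_{N_s}$ be the successful branch, $l_i=\|\mathtt p_i-\mathtt p_{i-1}\|$, and $L=\sum_i l_i$. Algorithm 2 of [1] seeks a piecewise Bézier curve $p_d$ of degree $N_p$ and class $C^4$ with

$$p_d(t)\in\mathfrak R(\mathtt p_{i-1})\ \text{ for }t\in[t_{i-1},t_i],\qquad t_0=0,\quad t_i-t_{i-1}=\frac{l_i}{L}\,T. \tag{4}$$

These inclusions, and bounds on velocity and acceleration, are imposed on the control points. Starting from a guess $T_0$, the flight time $T$ is multiplied by a factor $\alpha_T>1$ until the resulting linear program is feasible.

## IV. Problem Formulation

Let $n\ge2$, and call the coordinates $2,\dots,n$ *lateral*. Fix a window center $(w_2,\dots,w_n)\in(0,1)^{n-1}$ and set

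$$\mathcal X_{\rm o}=[-4,4]\times[0,1]^{n-1},\qquad \mathcal X_{\rm t}=[2,4]\times[0,1]^{n-1},\qquad \mathtt p_0=(-1,\tfrac12,\dots,\tfrac12).$$

The obstacles are

$$O_j^\pm=\{x\in\mathcal X_{\rm o}:\ 0\le x_1\le1,\ \pm(x_j-w_j)\ge\delta\},\qquad 2\le j\le n.$$

They form a wall pierced by a duct of half-width $\delta$. The distance from the window center to the nearest edge of the wall is

$$q:=\min_j\min(w_j,1-w_j).$$

The problem is to find the order of $\mathbb EN$ as $\delta\to0$, for every $N_1\in\{0,1,\dots,\infty\}$.

## V. Leader Dynamics

The *depth* of a point is $D(x):=-x_1$. A sample is *near* if $x_1<0$, *far* if $x_1>1$, and a *duct sample* otherwise. Each sample is far with probability at least $3/8$. Given which samples are far, their lateral coordinates are independent and uniform on $[0,1]$.

For a vertex $y$ of positive depth, put

$$\rho(y):=\max_O\operatorname{dist}(y,O)=\max\Big(D(y),\ \delta+\max_{j\ge2}|y_j-w_j|\Big).$$

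By Lemma 3(c), $\rho$ decreases by at most the factor $\beta$ from parent to child.

Coordinate $j$ is *locked* at $y$ if $\delta-|y_j-w_j|>D(y)$. This means that both $O_j^+$ and $O_j^-$ are assigned to $j$. A vertex is *open* if all lateral coordinates are locked, in which case $\rho\le2\delta$. Let $N_o$ be the first iteration that creates an open vertex.

A vertex of depth $D>0$ that is not open has an obstacle assigned to coordinate 1. The least depth in its box is therefore

$$\max(\beta D,\ 2D-4)>0. \tag{5}$$

Thus all vertices have positive depth up to iteration $N_o$.

The box of an open vertex extends to $x_1=4-2D$. Once such a box exists, every sample with $x_1\ge3$ is within distance 1 of it, so its child lies in the target. Such samples have probability at least $1/8$. Hence

$$N_o<N,\qquad \mathbb EN\le\mathbb EN_o+8. \tag{6}$$

The *leader* is the oldest vertex of least depth.

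**Lemma 4.** Suppose that no vertex is open. Let $y$ be the leader and $D\le1$ its depth.

(a) A far sample has parent $y$, and its child becomes the leader, with depth $\beta D$. A near sample of depth at least $D$ does not change the leader.

(b) A coordinate locked at the leader remains locked after a far sample.

(c) Suppose that $j$ is not locked, $y_j\ge w_j$, and $u:=y_j-w_j+\delta>D$. Then a far sample updates $u$ according to (3), with $w=w_j$, and $u'>\beta D$. If $u'\le\delta$, then $j$ is locked at the new leader.

*Proof.* Lateral distances are at most 1. The distance from a far sample $X$ to a box is therefore $X_1$ plus the quantity (5), which is strictly increasing in the depth of the vertex. This proves the first claim of (a), and Lemma 3(a) proves the second.

In (b), both gaps in coordinate $j$ shrink by at most the factor $\beta$, while the depth shrinks by exactly $\beta$.

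In (c), $O_j^-$ is assigned to $j$ with gap $u$, and $O_j^+$ is assigned to 1. Since $y_j\ge u$ and $1-y_j=b-u$, the radius in coordinate $j$ is $\min(\alpha u,b-u)$. This gives (3), and $u'\ge\beta u>\beta D$. If $u'\le\delta$, then $\delta-|y'_j-w_j|=u'>\beta D$. ∎

The case $y_j<w_j$ follows by reflection, with $w=1-w_j$.

Starting from any given iteration, call a near sample *disturbing* if its depth is less than $\beta^k$, where $k$ is the number of far samples drawn since that iteration. In the absence of disturbing samples and duct samples, only far samples move the leader.

The far region has volume 3. Hence a far sample precedes the next disturbing sample with probability at least $3/(3+\beta^k)\ge e^{-\beta^k/3}$. Multiplying these bounds, and then including the volume of the duct, gives

$$\mathbb P(\text{no disturbing sample ever})\ge c_1:=e^{-1/(3\alpha)}, \tag{7}$$

$$\mathbb P(\text{no disturbing or duct sample before the $m$th far sample})\ge c_1e^{-m(2\delta)^{n-1}/3}. \tag{8}$$

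Both events are independent of the lateral coordinates of the far samples.

## VI. Running-Time Analysis

**Theorem 5.** Fix $n\ge2$, $\alpha\in(1/2,1)$, and the window center. There are $c,C,\delta_0>0$ such that the following hold for all $\delta\le\delta_0$ and all $N_1\in\{0,1,\dots,\infty\}$.

(a) If $q\ge q_*$, or if $q<q_*$ and $\kappa<n-1$, then $\mathbb EN\le Cg(\delta)$.

(b) In all cases, $\mathbb P\big(N\ge c\min\{g(\delta),\delta^{-(n-1)}\}\big)\ge c$.

In particular, $\mathbb EN=\Theta(g(\delta))$ under the hypothesis of (a).

### A. Proof of the upper bound

Write $g=g(\delta)$. The hypothesis gives $g\delta^{n-1}\to0$. Let $F$ be the number of far samples up to iteration $N_o$. Each sample is far with conditional probability at least $3/8$, so $\mathbb EN_o\le\frac83\mathbb EF$. By (6), it suffices to bound $\mathbb EF$.

Fix an integer $J\ge g$. Call a sample *marginal* if one of its lateral coordinates is within $J^{-3}$ of 0 or 1. The probability of a marginal sample up to the $J$th far sample is $O(J^{-2})$.

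Divide the run into blocks, each ending with its $m$th far sample, where $m=\lceil C_1(g+\log J)\rceil$ and $C_1$ is large. Suppose that a block begins with no open vertex and no earlier marginal sample. By Lemma 3(a), its leader is at distance at least $J^{-3}$ from the lateral faces. Follow this leader under the far samples of the block alone.

After $O(\log(1/\delta))$ steps its depth is below $\delta$. With probability at least $1/2$, none of these samples is marginal. From then on, Lemma 4(c) applies to each unlocked coordinate, with $b-u_0\ge J^{-3}$. By Lemma 2(a), each such coordinate becomes locked within $C(g+\log J)$ steps with probability at least $q/2$. The coordinates evolve independently, and they remain locked by Lemma 4(b).

Combining this with (8), the block creates an open vertex with conditional probability at least $ce^{-Cm\delta^{n-1}}$. Therefore

$$\mathbb P(F>J)\le CJ^{-2}+\exp\!\big(-ce^{-Cm\delta^{n-1}}\lfloor J/m\rfloor\big). \tag{9}$$

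Write $J=tg$ with $t\ge1$. Then $m\le Cg(1+\log t)$. Since $g\delta^{n-1}\to0$, we have $e^{-Cm\delta^{n-1}}\ge ct^{-1/2}$ for small $\delta$. The last term of (9) is thus at most $Ce^{-t^{1/3}}$. Summing over $J$ gives $\mathbb EF\le Cg$. ∎

### B. Proof of the lower bound

Since $\rho(\mathtt p_0)=1$, we always have $N_o\ge A^{-1}\log(1/(2\delta))$. This settles the case $q>q_*$.

Assume $q\le q_*$. By symmetry, let $w_2=q$. Put

$$h:=\min\{g(\delta),\delta^{-(n-1)}\},$$

and, when $q<q_*$, put $\nu:=\min(\kappa,n-1)$, so that $h=\delta^{-\nu}$.

It is not enough to follow the leader. A near sample can select an old vertex that once came close to the window and pull its branch closer still. We show that such extensions are too rare to change the order.

**Step 1: the leader.** Fix $k_0$ with $\beta^{k_0}<1/2-q$. With probability at least $(3/16)^{k_0}$, the first $k_0$ samples are far and have second coordinate at least $1/2$. Condition on this event and renumber the later iterations from one.

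The existing vertices, which we call *initial*, have $\rho>1/2-q$. The leader has $u=y_2-q+\delta>1/2-q>D$.

Let $\tilde u_i$ start from this value, follow (3) at each far sample, and remain unchanged otherwise. By Lemma 4, $\tilde u_i$ equals the leader's value of $u$ as long as $\tilde u_i>2\delta$, no vertex is open, and there is no disturbing or duct sample. Lemma 2(b) and optional stopping give, for every stopping time $\sigma$ and every $x\in[\delta,1)$,

$$\mathbb P\Big(\min_{i\le\sigma}\tilde u_i\le x\Big)\le\frac{C(1+\mathbb E\sigma)}{H(x)}. \tag{10}$$

**Step 2: slabs in front of the window.** Put $\gamma=\sqrt\beta$ and $r_k=\gamma^k$. Since $\alpha>1/2$,

$$\frac{\gamma^n}{1-\gamma^n}<\frac1{2^{n/2}-1}\le\frac{n}{2(n-1)}.$$

The last inequality is checked directly for $n=2,3$, and its left side is at most $1/3$ for $n\ge4$. We can therefore fix $0<\eta\le\min(q/2,\,1/2-q)$ and $\lambda\ge1/2$ such that

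$$\frac{(1+\eta)^n}{(1-\eta)^{n-1}}\cdot\frac{\gamma^n}{1-\gamma^n}<\lambda<\frac n{2(n-1)}. \tag{11}$$

Write $e(x)=\max_{j\ge2}|x_j-w_j|$, and define the following subsets of the domain:

$$\begin{aligned}
\Sigma_k&=\{r_{k+1}\le D\le r_k,\ \ e\le q/2\},\\
Q_k&=\{r_{k+1}\le D\le r_k,\ \ e\le\min((1-\eta)D,\,q/4)\},\\
P_k&=\{0<D<r_{k+1},\ \ D+e\le(1+\eta)r_{k+1}\}.
\end{aligned}$$

Then $Q_k\subseteq\Sigma_k$ and $\Sigma_0\subseteq\mathfrak R(\mathtt p_0)$.

If $y\in Q_k$ and $\eta r_{k+1}\ge\delta$, all obstacles are assigned to coordinate 1 at $y$. The box of $y$ then spans the depths from $\beta D(y)$ to $(1+\alpha)D(y)$ and has lateral radii at least $3q/4$. Hence it contains $\Sigma_{k+1}$.

Let $X_1,X_2,\dots$ be independent uniform points of the free space. The planner uses $X_i$ while it is in its first phase. Set $\sigma_0=0$, and let $\sigma_{k+1}$ be the first $i>\sigma_k$ with $X_i\in Q_k$. We call the iterations $\sigma_k<i\le\sigma_{k+1}$ *stage $k$*.

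By Lemma 3(b) and induction, some box contains $\Sigma_k$ at every first-phase iteration of stage $k$, provided $\eta r_k\ge\delta$. The volume of $Q_k$ is of order $\gamma^{nk}$, so

$$\mathbb E\sigma_k\le C\gamma^{-nk},\qquad \mathbb P(\sigma_k\le\epsilon'\gamma^{-nk})\le C\epsilon'\quad(k\ge1,\ \epsilon'>0). \tag{12}$$

**Step 3: the slabs screen the window.** Suppose that a box contains $\Sigma_k$, and that a near sample $X$ has a child $y'$ with $\rho(y')<\eta r_{k+1}$. We claim that $X\in P_k$.

This is immediate if $X=y'$. Otherwise, Lemma 3(b) gives

$$0<\|X-y'\|_\infty\le\operatorname{dist}(X,\Sigma_k).$$

Since $e(y')<q/2$, every lateral gap between $X$ and $\Sigma_k$ is strictly less than $\|X-y'\|_\infty$. If $D(X)\ge r_{k+1}$, the same holds for the gap in coordinate 1, because $D(y')<r_{k+1}$. That would be a contradiction. Thus $D(X)<r_{k+1}$ and $\|X-y'\|_\infty\le r_{k+1}-D(X)$. It follows that $D(X)+e(X)\le(1+\eta)r_{k+1}$, as claimed.

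Let $G_k$ count the iterations $i$ of stage $k$ with $X_i\in P_k$. The $G_k$ are independent geometric variables with means $\operatorname{vol}P_k/\operatorname{vol}Q_k$, and their laws do not depend on $\delta$. For all large $k$ they are identically distributed, and

$$\operatorname{vol}P_k\le\frac{2^{n-1}}n(1+\eta)^nr_{k+1}^n,\qquad \operatorname{vol}Q_k=\frac{2^{n-1}}n(1-\eta)^{n-1}(r_k^n-r_{k+1}^n).$$

By (11), their common mean is less than $\lambda$. Apply the strong law of large numbers to them in reverse order, and bound the finitely many initial terms separately. This shows that the event

$$G_k+\dots+G_{K-1}\le M+\lambda(K-k)\quad\text{for all }0\le k<K \tag{13}$$

has probability tending to one as $M\to\infty$, uniformly in $K$.

**Step 4: choice of scales.** Fix $M$ so that (13) fails with probability at most $c_1/8$. For a small $\epsilon\in(0,1)$, let $K$ be the largest integer with $\gamma^{-nK}\le\epsilon h$. Set

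$$x_k:=2\delta\,\beta^{-M-\lambda(K-k)},\qquad 0\le k<K.$$

Since $2\lambda\ge1$,

$$x_k/r_{k+1}\le C\delta\gamma^{-2\lambda K}\le C\delta^{1-2\lambda(n-1)/n},$$

which tends to zero by (11). For small $\delta$ we therefore have $2\delta\le x_k<\eta r_{k+1}$ for all $k<K$. In particular, Step 2 applies in all these stages.

Consider the event

$$\min_{i\le\sigma_{k+1}}\tilde u_i>x_k\quad\text{for all }0\le k<K. \tag{14}$$

By (10) and (12), it fails with probability at most $C\sum_{k<K}\gamma^{-nk}/H(x_k)$. If $q<q_*$, this is at most

$$C\beta^{-M\nu}\,\delta^\nu\gamma^{-nK}\sum_{k<K}\gamma^{(n-2\lambda\nu)(K-k)}\le C\epsilon,$$

because $2\lambda\nu<n$. If $q=q_*$, then $\gamma^{-K}$ is at most a power of $\log(1/\delta)$. In that case $x_k\le\sqrt\delta$ and $H(x_k)\ge h/4$, so the failure probability is again at most $C\epsilon$.

The probability of a duct sample by iteration $\sigma_K$ is at most $C\delta^{n-1}\mathbb E\sigma_K\le C\epsilon$.

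Choose $\epsilon$, and then $\epsilon'$ in (12), sufficiently small. By (7), with probability at least $c_1/2$ all of the following hold:

- there is no disturbing sample, and no duct sample by iteration $\sigma_K$;
- the events (13) and (14) occur;
- $\sigma_K\ge ch$.

**Step 5: no vertex is open.** On this event, suppose that a first vertex with $\rho\le2\delta$ is created by iteration $\sigma_K$. Trace its ancestry backward for as long as the current vertex was created by a near sample lying in the set $P_k$ of its own stage.

We arrive at a vertex $y$ of some stage $k$, where initial vertices count as stage 0. There are three possibilities.

- It is initial. Then $\rho(y)>1/2-q\ge\eta>x_0$.
- It was created by a far sample. Then it was a leader, and $\rho(y)>x_k$ by Step 1 and (14).
- It was created by a near sample outside $P_k$. Then $\rho(y)\ge\eta r_{k+1}>x_k$ by Step 3.

We traced at most $G_k+\dots+G_{K-1}$ edges, and each decreases $\rho$ by at most the factor $\beta$. By (13), the vertex we started from has

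$$\rho>x_k\beta^{M+\lambda(K-k)}=2\delta,$$

a contradiction. Hence $N>N_o>\sigma_K\ge ch$. ∎

**Remark 1.** Consider $\Theta(\delta^{-(n-1)})$ disjoint windows centered in $[0.4,0.6]^{n-1}$. Since $q_*<0.37$, and the proof of (a) uses only $w_j\in[q,1-q]$, the planner crosses each of them in $O(\log(1/\delta))$ expected iterations.

In contrast, a yes/no collision test of a point or segment, or a query of the distance to the union of the obstacles, distinguishes at most one of these windows from a solid wall. By the usual counting argument, a planner restricted to such queries needs $\Omega(\delta^{-(n-1)})$ of them on average. The gain comes from examining the obstacles separately, and so it depends on how the wall is described by boxes.

## VII. Flight-Time Analysis

### A. A dead-end corner

Let $n=3$ and $\mathcal X_{\rm o}=[-\Lambda,4]\times[0,1]^2$, with $\Lambda\ge5$. The obstacles are the intersections of the domain with

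$$\begin{gathered}
O_1=\{x_1\le1,\ x_2\le\tfrac12\},\qquad O_2=\{x_1\le1,\ x_2\ge\tfrac34\},\qquad O_3=\{x_1\le1,\ x_3\le\tfrac12\},\\
O_4=\{0\le x_1\le1,\ x_2\le\tfrac34-3\delta\},\qquad O_5=\{x_1\ge0,\ x_3\ge\tfrac12+3\delta\}.
\end{gathered}$$

Set

$$\mathtt p_0=(-\delta,\tfrac12+\delta,\tfrac12+\delta),\qquad \mathcal X_{\rm t}=[2,4]\times[\tfrac34-3\delta,1]\times[0,\tfrac12+\delta].$$

The vehicle starts in one corner of a long room, and a duct leaves from the adjacent corner. Moving along $x_2$ to $3/4-3\delta/2$, and then along $x_1$ to 3, reaches the target with clearance $\delta$. For fixed positive velocity and acceleration bounds, these two legs take a time bounded independently of $\delta$.

**Theorem 6.** Fix $\alpha\in(1/2,1)$ and $C_{\rm sample}\in(0,1)$. There are $\Lambda,c,C,\delta_0>0$ with the following property. Let $\delta\le\delta_0$ and $N_v\ge C\log(1/\delta)$. With probability at least $1-C\delta N_v-Ce^{-cN_v}$, the planner returns a tube, and every $C^2$ curve that starts at $\mathtt p_0$ and satisfies (4) and $|\ddot p_{d,2}|\le a$ has

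$$T\ge a^{-1/2}e^{cN_v}.$$

In particular, a budget $N_v=\lfloor\epsilon/\delta\rfloor$ with small fixed $\epsilon$ forces a flight time $e^{\Omega(1/\delta)}$, with probability $1-O(\epsilon)-o(1)$.

*Proof.* Use the terms depth, near, far, and leader as before, and write $u=y_2-1/2$ and $z=y_3-1/2$. Outside an event of probability $O(\delta N_v)$, the samples have these properties:

- none lies in the duct;
- every near sample has depth greater than $\delta$ and $u<1/4-3\delta$;
- every far sample has $x_3\le1/2$;
- every sample of the second phase has $x_2\ge3/4$.

We assume these properties from now on.

While $O_4$ is assigned to coordinate 1 at every vertex, the proof of Lemma 4(a) applies. Far samples extend the leader, and near samples do not replace it. At a leader with $z=D\le\delta$, the obstacle $O_5$ is assigned to coordinate 3, and the radii are

$$\alpha D,\qquad \alpha\min(u,\tfrac14-u),\qquad \alpha z.$$

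After $i$ far samples, the leader therefore satisfies

$$D_i=z_i=\beta^i\delta\le u_i. \tag{15}$$

*First phase.* For each far sample, let $\xi=\beta$ if $x_2\le1/2$, and $\xi=1+\alpha$ otherwise. The two values are equally likely, so $\bar u_i=\delta\xi_1\cdots\xi_i$ is a martingale. It stays below $1/8$ with probability at least $1-8\delta$.

On that event, $u_i\le\bar u_i$. By Lemma 3(a), all vertices then have $u<1/4-3\delta$, so $O_4$ is indeed assigned to coordinate 1 throughout this phase.

The number $k$ of far samples in this phase is binomial. Its success probability lies between $1/(\Lambda+4)$ and $16/\Lambda$. Fix $\Lambda$ so large that $32A/\Lambda\le(1-C_{\rm sample})B/2$. With probability $1-O(e^{-cN_v})$,

$$cN_v\le k\le32N_v/\Lambda.$$

Put $\theta:=\mathbb E\sqrt\xi<1$. Given $k$, Markov's inequality yields $\mathbb P(\bar u_k>\theta^k)\le\theta^{k/2}$. We may thus also assume $u_k\le\theta^k$.

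*Second phase.* Each sample now multiplies $u$ by $1+\alpha$, until $u\ge1/8$. After that, each sample multiplies $1/4-u$ by $\beta$, until $O_4$ is assigned to coordinate 2. This happens at the latest when $1/4-u\le\delta$.

The leader's box then extends to $x_1=4$. The next sample is within distance 1 of this box and at distance more than 2 from all others, and its child lies in the target. By (15), the phase takes at most

$$\frac{kA+\log(1/\delta)}B+\frac{\log(1/\delta)}A+3\le(1-C_{\rm sample})N_v$$

iterations, provided the constant $C$ in the theorem is large. The planner therefore succeeds. Its waypoints are the successive leaders, followed by one point of the target.

*The trajectory.* Put $f(t)=p_{d,2}(t)-1/2$. The radii above, (4), and (15) give

$$\beta u_i\le f(t)\le2u_i\quad(t\in[t_i,t_{i+1}],\ i<N_s),\qquad l_{i+1}\le2u_i\quad(i<N_s-1).$$

Moreover, $u_{N_s-1}\ge1/8$ and $L\ge2$.

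Let $t^*$ minimize $f$ on $[0,T]$. Then $f(t^*)\le2\theta^k$, which is less than both $f(0)=\delta$ and $f(T)\ge\beta/8$ when $C$ is large. Hence $t^*$ is an interior point and $\dot f(t^*)=0$.

Choose $i$ with $t^*\in[t_i,t_{i+1}]$. Then $u_i\le2\theta^k/\beta$. Let $j$ be the first index after $i$ with $u_j\ge4u_i/\beta$. It exists, and $j\le N_s-1$, because $4u_i/\beta<1/8$. We obtain

$$f(t_j)-f(t^*)\ge2u_i,\qquad t_j-t^*\le\frac TL\sum_{s=i}^{j-1}l_{s+1}\le\frac{4TN_vu_i}\beta .$$

Taylor's formula gives $2u_i\le\frac a2(t_j-t^*)^2$. Consequently,

$$T\ge\frac{\beta}{2N_v\sqrt{au_i}}\ge\frac{c\,\theta^{-k/2}}{N_v\sqrt a}.$$

Since $k\ge cN_v$ and $N_v$ is large, the theorem follows. ∎

### B. Sharpness and a modified time allocation

The curve used below stops at every waypoint, a standard way to obtain feasibility (see, e.g., [10]). Square-root weights go back to the centripetal parametrization of Lee [11].

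**Proposition 1.** Consider any three-dimensional box environment whose domain has Euclidean diameter $\Delta$. Assume zero initial velocity and $N_p\ge9$. Assume also that the velocity and acceleration constraints of the linear program hold whenever the corresponding control points have norms at most $\bar v>0$ and $\bar a>0$. Put $C_0=N_p\max(1/\bar v,1/\sqrt{\bar a})$.

(a) If the durations are made proportional to $l_i+\sqrt{l_i}$, the program is feasible for every returned tube and every $T\ge C_0N_v(\Delta+\sqrt\Delta)$.

(b) Suppose that the target has volume at least $V>0$, and that $\mathtt p_0$ has distance at least $\delta\in(0,1]$ from the obstacles and the domain boundary. Outside an event of probability $C_{\Delta,V}N_v^2\beta^{N_v}$, a returned tube is feasible with the original durations (4) for every

$$T\ge C_0N_v\Delta\big(1+(\alpha\beta^{N_v}\delta)^{-1/2}\big).$$

*Proof.* On segment $i$, place the first five control points at $\mathtt p_{i-1}$ and the remaining ones at $\mathtt p_i$. Both points lie in $\mathfrak R(\mathtt p_{i-1})$, and the first four derivatives vanish at both ends.

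If the duration is $\tau_i$, the velocity and acceleration control points have norms at most $N_pl_i/\tau_i$ and $N_p^2l_i/\tau_i^2$. The program is therefore feasible whenever $\tau_i\ge C_0(l_i+\sqrt{l_i})$ for all $i$. This proves (a). It also shows that (4) is feasible for $T\ge C_0L\big(1+(\min_il_i)^{-1/2}\big)$.

For (b), put $\epsilon=\beta^{N_v}\delta$. The probability that some sample falls within $\epsilon$ of an existing vertex or of the domain boundary is at most $C_{\Delta,V}N_v^2\epsilon$. Otherwise, Lemma 3(a) and (c) show that every radius is at least $\alpha\epsilon$. A child either equals its sample or lies on the boundary of its parent's box, so every $l_i$ is at least $\alpha\epsilon$. Finally, $L\le N_v\Delta$. ∎

The search over $T$ stops no later than $\max(T_0,\alpha_TT')$, where $T'$ is the relevant bound above. Under the hypotheses of Theorem 6 and Proposition 1, and with $\delta N_v\to0$, the original method thus returns $T=e^{\Theta(N_v)}$ with probability tending to one. The modified durations give $T=O(N_v)$ on the same tubes.

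## VIII. Numerical Illustration

The experiments in [1] use $n=3$ and $\alpha=0.9$. For these values,

$$q_*=\frac{\log1.9}{\log19}\approx0.218,\qquad q=\frac{1-1.9^{-\kappa}}{10^\kappa-1.9^{-\kappa}}\quad(q<q_*).$$

The table evaluates Theorem 5. No simulation is involved.

| Distance $q$ from the window center to the nearest edge | Expected iterations |
|---|---|
| $q>q_*$ | $\Theta(\log(1/\delta))$ |
| $q=q_*\approx0.218$ | $\Theta(\log^2(1/\delta))$ |
| $q\approx0.160$ | $\Theta(\delta^{-1/4})$ |
| $q\approx0.113$ | $\Theta(\delta^{-1/2})$ |
| $q=0.05$ | $\Theta(\delta^{-1})$ |
| $q\le0.0072$ | $\Omega(\delta^{-2})$ |

The exact order is determined for every window centered more than $0.73\%$ of the wall's side from its edges. The theorem also gives a rule for choosing $\alpha\in(1/2,1)$: the running time is logarithmic exactly when $(1-\alpha)^q(1+\alpha)^{1-q}<1$.

## IX. Conclusion

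On our two examples, the planner of [1] is governed by a multiplicative random walk near the obstacles. For the window problem, the drift of this walk separates logarithmic from polynomial running time. In the corner example, the same drift creates a turn on an exponentially small scale, and distance-proportional durations make the whole flight slow enough to take that turn.

We have not determined the exact order when $\kappa\ge n-1$ and the duct can be sampled, and we have not treated $\alpha\le1/2$. It also remains open which general arrangements of boxes are crossed in logarithmic time.

## Appendix

### Proof of Lemma 1

According as $q>q_*$, $q=q_*$, or $q<q_*$, let

$$f(s)=s,\qquad f(s)=(s+B)^2,\qquad f(s)=e^{\kappa s}-\kappa e^{-\kappa B}s.$$

Each function is nondecreasing on $[-B,\infty)$ and has $f(0)\ge0$. The difference $\mathbb Ef(s+Z)-f(s)$ is a positive constant $c$, equal to $\mathbb EZ$, $\mathbb EZ^2$, and $-\kappa e^{-\kappa B}\mathbb EZ$, respectively. Thus $f(S_k)-ck$ is a submartingale.

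Up to and including the passage time $\tau$, we have $S_k\le\log(1/\delta)+A$. Optional stopping gives $c\,\mathbb E\tau\le f(\log(1/\delta)+A)\le Cg(\delta)$. ∎

### Proof of Lemma 2

Put $u_*=b/(1+\alpha)$. The radius in (3) is $\alpha u$ for $u\le u_*$, and $b-u$ otherwise. For small $\delta$, we have $b\le1$ and $u_*\ge q/2>\delta/\beta$.

**(a)** We first bound the visits to $(u_*,b)$. There, $v=b-u<\alpha/(1+\alpha)$ and $v'=\min(W,2v)$, where $W=b-U$ is uniform on $[0,1]$. Direct integration gives

$$\mathbb E\log v'=\log v+\log2-2v,\qquad \mathbb Ev'=2v-2v^2.$$

With $K_0=2(1+\alpha)/\beta$, the function $\log v+K_0v$ therefore increases by at least $\log2$ in expectation. It is bounded above by $K_0$. A visit starting from $v$ thus has mean length at most $(K_0+\log(1/v))/\log2$.

On entering $(u_*,b)$ from below, we have $v'\ge W$, and $\mathbb E\log(1/W)=1$. Hence the conditional mean time between successive moments with $u\le u_*$ is bounded by a constant.

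Let $\tau$ be the first time at which $u\le\delta/\beta$. Observe the chain only when $u\le u_*$, and put $\zeta=\log(u_*/u)\ge0$. At an observation before $\tau$, the event $U\le b-1+q$ has probability $q$. It implies $U\le\delta\le\beta u$, and hence $u'=\beta u$. In every case, $u'\le(1+\alpha)u$.

Set $Z=A$ on this event and $Z=-B$ otherwise. The next observed value of $\zeta$ is at least $\max(0,\zeta+Z)$, so the observations dominate the walk of Lemma 1. Since $\zeta\ge\log(1/\delta)$ implies $u\le\delta$, the mean number of observations before $\tau$ is at most $Cg(\delta)$. Consequently,

$$\mathbb E\tau\le C\Big(g(\delta)+\log\frac1{b-u_0}\Big).$$

With probability at least $1/2$, $\tau\le2\mathbb E\tau$. If the chain is still above $\delta$ at time $\tau$, the next step enters $(0,\delta]$ whenever $U\le\delta$. This has probability at least $q$.

**(b)** For $u>u_*$, we have $u'\ge\beta u_*$, so $H(u')$ is bounded. For $\delta\le u\le u_*$,

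$$\mathbb P(u'=\beta u)=q-\delta+\beta u,\qquad \mathbb P(u'=(1+\alpha)u)=1-q+\delta-(1+\alpha)u.$$

Thus $\log(u/u')$ takes values in $[-B,A]$, and its law is within total variation distance $O(u)$ of that of $Z$.

If $q=q_*$, then $\mathbb EZ=0$. The expected increment of $\log^2u$ is $O(u\log(1/u))+O(1)$, which is bounded.

If $q<q_*$, strict convexity and (1) give $\mathbb Ee^{\nu Z}\le1$ and $\mathbb Ee^{\nu'Z}<1$. The expected increment of $H$ is then at most $Cu^{1-\nu}-cu^{-\nu'}$. This is bounded above on $(0,1]$, since $\nu'>\max(0,\nu-1)$. ∎
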